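\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Moment Closure for Exponentially Ergodic Age-Aware Stochastic Hybrid Systems: Convergence, Limits, and CSMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the transition rates of a Stochastic Hybrid System (\textbf{SHS}) are polynomials in the Age of Information (\textbf{AoI}), its stationary moments satisfy an infinite linear system that generally does not close. We determine how accurately the equations of order at most $k$ fix the average age. Suppose that the rates have degree at most $d$, and that the system converges exponentially fast in total variation, with a prefactor at most exponential in the initial ages. We prove that a least-squares closure with a small enough scale parameter has error $O(\exp(-ck^{1/(d+1)}))$. It requires solving one linear system. The same bound holds for all probability laws that satisfy these equations and a fixed exponential moment bound. For such laws the exponent $1/(d+1)$ is optimal for every $d\ge1$, as examples with paused ages show. For age-aware CSMA with linear back-off rates and any number of links, the average ages of all probability solutions fill an interval of length $\exp(-\Theta(k^{2/3}))$, and the closure has error $O(\exp(-ck^{2/3}))$. Finally, ergodicity and Lagrange stability alone are insufficient: we give a system with both properties whose complete set of moment equations does not determine its average age.
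\end{abstract}

\section{Introduction}
The Age of Information measures how stale a monitor's knowledge of a remote source is \cite{kyg}. Designing a status update system for freshness requires a way to evaluate the average age. The SHS method of Yates and Kaul \cite{yk,yates} provides one. A finite-state process records the status of the network, and a vector of ages grows between its transitions and is reset by them. If the transition rates are constant, the average age solves a finite linear system.

Maatouk, Assaad and Ephremides \cite{mae} extended the model to rates that are polynomials in the ages. This covers protocols that react to staleness, such as a Carrier Sense Multiple Access (\textbf{CSMA}) scheme whose back-off rates are proportional to the ages. The price is that each moment equation involves higher moments. They established Lagrange stability and positive recurrence for two families of systems. They then closed the equations by equating two consecutive scaled moments, a step supported by experiments. The question behind their program was left unanswered: \emph{do the moment equations determine the average age, and how accurately can finitely many of them compute it?}

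The wider literature does not answer it. Common closures come without error bounds for stationary quantities \cite{hespanha,kuehn}. DeVille et al.\ \cite{deville} showed for scalar SHSs that the stationary equations are underdetermined and that their truncations are unstable. Semidefinite programs give valid bounds on the moments \cite{gls,kuntz}, but these works give no rate, and the bounds need not meet \cite[Remark 7]{kuntz}. Quantitative convergence results exist for other processes on compact state spaces \cite{stl,torus}. Here the ages and the rates are unbounded, and there is no diffusion to provide smoothing. Our contributions are as follows.
\begin{itemize}
\item For every SHS of \cite{mae} with rates of degree at most $d$, we show that the equations of order $k$ capture the evolution over a time of order $k^{1/(d+1)}$ (Theorem \ref{th:horizon}). No stability is assumed.
\item Under exponential ergodicity (Assumption \ref{as}), a linear closure with a small enough scale parameter computes every stationary moment with error $O(\exp(-ck^{1/(d+1)}))$ (Theorem \ref{th:main}). To our knowledge, no closure had been proved to converge for this class. The closure of \cite{mae}, with any fixed scale, diverges on the first example of that paper (Proposition \ref{pr:div}).
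\item For every $d\ge1$, we give an exponentially ergodic system in which the equations and positivity leave an uncertainty of at least $\exp(-Ck^{1/(d+1)})$ (Theorem \ref{th:sharp}). If only ergodicity and Lagrange stability are assumed, the uncertainty need not vanish (Theorem \ref{th:fail}).
\item For the age-aware CSMA of \cite{mae}, with any number of links and any positive parameters, the uncertainty is $\exp(-\Theta(k^{2/3}))$ (Theorem \ref{th:csma}). The lower bound comes from an explicit Gaussian solution of all the moment equations, in which ages can be negative.
\end{itemize}

Several ideas are borrowed. The closure is the weighted least-squares projection that Dai and Harrison \cite{dh} introduced for reflected Brownian motion. Our contribution is its error analysis for this class. Lemma \ref{le:delta} uses the argument behind Glaeser's inequality \cite{glaeser}, and Theorem \ref{th:fail} uses Stieltjes' example of an indeterminate moment problem \cite{stieltjes}. Unphysical solutions of moment hierarchies are also known in field theory \cite{bender}.

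Section \ref{s:model} sets up the model and Section \ref{s:prelim} collects the tools. Section \ref{s:sol} proves convergence, and Section \ref{s:limits} gives the lower bounds. Section \ref{s:csma} treats CSMA, and Section \ref{s:concl} concludes. The longer proofs are in the appendices.

We write $|x|$ for the maximum norm of a vector, $|m|$ for the sum of a multi-index, and $\nu(f)=\int f\,d\nu$. The positive constants $c,C$ may change from line to line. They may depend on the system, the observable $g$ and the parameters $\theta,\eta$. They never depend on the order, the time or the state.

\section{Age-Dependent SHSs}\label{s:model}
\subsection{General Settings}
The state is $(q,x)$, where $q$ lies in a finite set of modes and $x\in[0,\infty)^{n_q}$, with $n_q\le n$. Between transitions, $\dot x=b_q\in\{0,1\}^{n_q}$, so each age either runs or is paused. Mode $q$ has a finite set $\mathbb L_q$ of transitions. The rate $\lambda_l(x)$ of transition $l$ is a polynomial of degree at most $d$ that is nonnegative on the orthant, where $d\ge1$. The transition moves the state to $\phi_l(x)=(q_l,x')$. Each coordinate of $x'$ is a prescribed coordinate of $x$ or a constant in $[0,c_0]$.

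This contains the model of \cite{mae}. Letting $n_q$ vary allows us to omit ages that are unused in a mode.

Fix a sequence of transitions and their times. Every age at time $u$ then has the form
\begin{equation}\label{path}
x_j+v\quad\text{or}\quad v,\qquad 0\le v\le c_0+u,
\end{equation}
where $j$ and $v$ do not depend on the initial vector $x$. In particular $|x(t)|\le|x(0)|+c_0+t$, and the process does not explode. Let $P_t$ be its semigroup. Its generator is
\begin{equation}
Lf(q,x)=b_q\cdot\nabla f(q,x)+\sum_{l\in\mathbb L_q}\lambda_l(x)\big[f(\phi_l(x))-f(q,x)\big].
\end{equation}
Since the paths are deterministically bounded on finite intervals, Dynkin's formula $P_tf-f=\int_0^tP_uLf\,du$ holds for every continuously differentiable $f$ \cite{davis}.

\subsection{Moment Equations}
Let $\cP_k$ be the space of functions that are real polynomials of degree at most $k$ in each mode. Then $L\cP_k\subset\cP_{k+d}$. Throughout, $g$ is a fixed polynomial observable of degree $D$. The age at a monitor is the main example.

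\begin{definition}
A linear functional $\mu$ on $\cP_{k+d}$ solves the \emph{equations of order $k$} if
\begin{equation}\label{eqs}
\mu(1)=1,\qquad \mu(Lp)=0\quad\text{for all }p\in\cP_k.
\end{equation}
We denote by $\mathcal S_k$ the set of probability laws on the state space that have finite moments of order $k+d$ and solve (\ref{eqs}).
\end{definition}

\textbf{Illustrative Example.} The first example of \cite{mae} has one age, which is reset to zero at rate $ax$. With $\mu_m=\mu(x^m)$, the equations read $\mu_0=1$ and $a\mu_{m+1}=m\mu_{m-1}$ for $1\le m\le k$. The closure of \cite{mae} with scale $s>0$ adds the equation $\mu_{k+1}=s\mu_k$.

\begin{proposition}\label{pr:div}
For fixed $a,s>0$, the resulting value of $\mu_1$ tends to $0$ along even $k$ and to $\infty$ along odd $k$.
\end{proposition}
\begin{IEEEproof}
The stationary density is proportional to $e^{-ax^2/2}$, with moments $\mu_m^*=(2/a)^{m/2}\Gamma(\frac{m+1}2)/\Gamma(\frac12)$. Hence $r_k=\mu^*_{k+1}/\mu^*_k\sim\sqrt{k/a}$. The recursion gives $\mu_m=\mu_m^*$ for even $m$ and $\mu_m=t\mu_m^*$ for odd $m$, with $t$ free. The closure forces $t=s/r_k$ for even $k$ and $t=r_k/s$ for odd $k$.
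\end{IEEEproof}

The estimate is therefore accurate near $k=as^2$. This agrees with the good accuracy reported in \cite{mae} for $a=k=100$ and $s=1$.

\section{Preliminaries to the Analysis}\label{s:prelim}
Let $\pi$ be the stationary law. If a polynomial $p\in\cP_k$ makes $g-\pi(g)+Lp$ small, then (\ref{eqs}) forces $\mu(g)$ to be close to $\pi(g)$, provided that $\mu$ is not too large. We construct $p$ in three steps.
\begin{enumerate}
\item We continue $P_tg$ to complex initial ages and bound its growth.
\item We use this bound to approximate $\int_0^TP_tg\,dt$ by a polynomial.
\item We use ergodicity to replace $P_Tg$ by $\pi(g)$.
\end{enumerate}

\subsection{Exponential Ergodicity}
\begin{assumption}\label{as}
There are a probability law $\pi$ and constants $M_0,\kappa>0$ and $\beta\ge0$ such that, for all states and all $t\ge0$,
\[
\|P_t((q,x),\cdot)-\pi\|_{\rm TV}\le M_0e^{\beta|x|-\kappa t}.
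\]
\end{assumption}

In words, the system forgets its initial state exponentially fast after a delay proportional to its largest initial age. Lemma \ref{le:lyap} verifies this for CSMA.

\begin{lemma}\label{le:erg}
Under Assumption \ref{as}, the law $\pi$ is stationary, $\pi(e^{\eta|x|})<\infty$ for $\eta<\kappa$, and $\pi\in\mathcal S_k$ for all $k$. Moreover, for every $\eta>0$,
\[
|P_tg(q,x)-\pi(g)|\le Ce^{\eta|x|-ct}.
\]
\end{lemma}
\begin{IEEEproof}
A total variation limit of $P_t$ is stationary. Starting from $x=0$ and using (\ref{path}) gives $\pi(|x|>c_0+t)\le M_0e^{-\kappa t}$. This yields the exponential moments. Integrating Dynkin's formula against $\pi$ then gives $\pi(Lp)=0$ for all polynomials $p$. Finally, with $R=|x|+c_0+t$,
\[
|P_tg-\pi(g)|\le C(1+R)^D\min\{1,M_0e^{\beta|x|-\kappa t}\}+\pi\big(|g|\mathbf 1_{\{|\cdot|>R\}}\big).
\]
The last term is at most $Ce^{-ct}$. In the first, use $\min\{1,u\}\le u^\epsilon$ with $0<\epsilon\le1$ and $\epsilon\beta<\eta$.
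\end{IEEEproof}

\subsection{Laguerre Polynomials}
The polynomials $\ell_m(z)=\sum_{j\le m}\binom mj(-z)^j/j!$ form an orthonormal basis for the weight $e^{-x}$ on $[0,\infty)$. We use the following classical facts \cite[Chs.~5 and 7]{szego}:
\begin{align}
&|\ell_m(x)|\le e^{x/2},\qquad|\ell_m'(x)|\le me^{x/2} &&(x\ge0),\label{L1}\\
&|\ell_m(z)|\le e^{2\sqrt{m|z|}} &&(z\in\mathbb C),\label{L2}\\
&\ell_m(z)=\frac{e^z}{m!}\int_0^\infty e^{-t}t^mJ_0(2\sqrt{zt})\,dt &&(z\in\mathbb C).\label{L3}
\end{align}
The second bound in (\ref{L1}) follows from $\ell_m'=-\sum_{j<m}\ell_j$, and (\ref{L2}) follows from $\binom mj\le m^j/j!$. The Bessel function satisfies $|J_0(w)|\le e^{|\im w|}$.

If $f$ and its derivatives grow at most polynomially, then for $m\ge j$,
\begin{equation}\label{L4}
\frac{m!}{(m-j)!}\Big(\int_0^\infty f\ell_me^{-x}dx\Big)^2\le\int_0^\infty x^j\big(\partial^jf\big)^2e^{-x}dx.
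\end{equation}
Indeed, Laguerre's differential equation and $j$ integrations by parts give $\int(\partial^jf)(\partial^j\ell_m)x^je^{-x}dx=\frac{m!}{(m-j)!}\int f\ell_me^{-x}dx$. Apply the Cauchy--Schwarz inequality, using the case $f=\ell_m$ for the norm of $\partial^j\ell_m$.

For a scale $\theta>0$ and a multi-index $m$, define
\[
\ell_m(\theta x)=\prod_i\ell_{m_i}(\theta x_i),\qquad \psi_{q,m}(q',x)=\mathbf 1_{\{q'=q\}}\ell_m(\theta x).
\]
The functions $\psi_{q,m}$ are orthonormal for the norm
\[
\|f\|_\theta^2=\sum_q\int f(q,x)^2\prod_i\theta e^{-\theta x_i}dx.
\]
Those with $|m|\le k$ span $\cP_k$, and $|\psi_{q,m}|\le e^{n\theta|x|/2}$.

\subsection{Complex Ages}
For $w\in\mathbb C$ let $\delta(w)=|w|-\re w$. This function is subadditive, and it vanishes exactly on $[0,\infty)$. For a vector, put $\delta(z)=\max_i\delta(z_i)$. The next lemma uses the nonnegativity of the rates in an essential way.

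\begin{lemma}\label{le:delta}
If $\lambda$ has degree at most $d$ and is nonnegative on the orthant, then for all complex $z$,
\[
\delta(\lambda(z))\le C\,\delta(z)(1+|z|)^{d-1}.
\]
\end{lemma}
\begin{IEEEproof}
Write $z_i=(s_i+\ii\sigma_i)^2$ and $R=(1+|z|)^{1/2}$. Then $\delta(z)=2|\sigma|^2$ and $|s|,|\sigma|\le R$. We may assume $\sigma\ne0$. The polynomial $\Lambda(s)=\lambda(s_1^2,s_2^2,\ldots)$ has degree at most $2d$ and is nonnegative at every real point. Put
\[
f(\tau)=\Lambda(s+\tau\sigma/|\sigma|),\qquad a=f(0)\ge0,\qquad b=f'(0).
\]
With $M=CR^{2d-2}$ and $C$ large, we have $|b|\le2MR$ and
\[
|f(\tau)-a-b\tau|\le M|\tau|^2\qquad(\tau\in\mathbb C,\ |\tau|\le R).
\]
Since $f(-b/(2M))\ge0$, it follows that $b^2\le4aM$. Hence
\[
\delta(a+\ii b|\sigma|)=\sqrt{a^2+b^2|\sigma|^2}-a\le2M|\sigma|^2.
\]
As $\lambda(z)=f(\ii|\sigma|)$, subadditivity gives $\delta(\lambda(z))\le4M|\sigma|^2=2M\delta(z)$.
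\end{IEEEproof}

\begin{lemma}\label{le:growth}
In each mode, $P_tg$ extends to an entire function of the ages. With $R=1+|z|+t$,
\[
|P_tg(q,z)|\le CR^D\exp\big(Ct\,\delta(z)R^{d-1}\big).
\]
\end{lemma}
\begin{IEEEproof}
Given admissible transitions $l_1,\ldots,l_N$ at times $t_1<\cdots<t_N<t$, let $(q(u),Z_u)$ be the path started at $(q,z)$. For $z$ in the orthant,
\begin{equation}\label{series}
P_tg(q,z)=\sum_{N\ge0}\sum_{l_1,\ldots,l_N}\int g(q(t),Z_t)\prod_{j=1}^N\lambda_{l_j}(Z_{t_j-})\exp\Big(-\int_0^t\sum_{l\in\mathbb L_{q(u)}}\lambda_l(Z_u)\,du\Big)dt_1\cdots dt_N.
\end{equation}
By (\ref{path}), each term is entire in $z$. On a bounded set of $(z,t)$, the terms with $N$ jumps total at most $A^{N+1}/N!$ for some $A$. So the sum is entire.

For complex $z$, replace every $\lambda_l$ in (\ref{series}) by $|\lambda_l|$. The weight multiplying $g$ becomes the path density of a jump process whose rates are bounded on $[0,t]$. It therefore has total mass one. The modulus of the original weight is this density times
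\[
\exp\Big(\int_0^t\sum_{l\in\mathbb L_{q(u)}}\delta(\lambda_l(Z_u))\,du\Big).
\]
By (\ref{path}) and subadditivity, $\delta(Z_u)\le\delta(z)$ and $|Z_u|\le CR$. Lemma \ref{le:delta} gives the bound.
\end{IEEEproof}

\section{Solutions to the Moment Equations}\label{s:sol}
\subsection{The Horizon of the Equations}
\begin{theorem}\label{th:horizon}
Consider any SHS of Section \ref{s:model}, and let $\eta>0$. For every integer $T\ge1$ there is a polynomial $p$ of degree at most $CT^{d+1}$ such that, on the whole state space,
\[
\big|Lp-(P_Tg-g)\big|\le Ce^{\eta|x|-T}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{a:horizon}.
\end{IEEEproof}

Thus, if the system starts from a law in $\mathcal S_k$ with a bounded exponential moment, the mean of $g$ is almost unchanged at a time of order $k^{1/(d+1)}$. If the system has mixed by then, that mean must be almost correct.

\subsection{Moment Closure}
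The closure selects the solution whose Laguerre moments are smallest.

\begin{definition}
The \emph{Laguerre closure} $\hat\mu_k$ with scale $\theta$ is the solution of (\ref{eqs}) that minimizes $\sum_q\sum_{|m|\le k+d}\mu(\psi_{q,m})^2$.
\end{definition}

Write (\ref{eqs}) as $A_k\mu=b_k$ in the coordinates $\mu(\psi_{q,m})$. Then $\hat\mu_k=A_k^{\mathsf T}w$, where $w$ is any solution of $A_kA_k^{\mathsf T}w=b_k$. The closure exists and is unique whenever (\ref{eqs}) is consistent, which Lemma \ref{le:erg} guarantees.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{as} holds, and let $k\ge\max\{D,1\}$.
\begin{enumerate}
\item[(a)] Let $\theta>0$ satisfy $B=\pi(e^{n\theta|x|/2})<\infty$, as any $\theta<2\kappa/n$ does. Then
\[
|\hat\mu_k(g)-\pi(g)|\le C\exp(-ck^{1/(d+1)}).
\]
\item[(b)] Let $\eta>0$. For every $\nu\in\mathcal S_k$,
\[
|\nu(g)-\pi(g)|\le C\,\nu(e^{\eta|x|})\exp(-ck^{1/(d+1)}).
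\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{th:horizon} with the largest $T$ for which $CT^{d+1}\le k$, and take $p=0$ if there is none. Together with Lemma \ref{le:erg}, this gives $p_k\in\cP_k$ such that
\begin{equation}\label{resid}
r_k=g-\pi(g)+Lp_k\qquad\text{satisfies}\qquad|r_k|\le Ce^{\eta|x|}\exp(-ck^{1/(d+1)}).
\end{equation}
Integrating against $\nu$ proves (b).

For (a), identify functionals with elements of $\cP_{k+d}$ through the inner product of $\|\cdot\|_\theta$. The constraints (\ref{eqs}) prescribe $\mu$ on the subspace $U=\R1+L\cP_k$. The minimum-norm solution therefore vanishes on $U^\perp$. Write $g=a+Lp+r$ with $a\in\R$, $p\in\cP_k$ and $r\in U^\perp$. Then $\hat\mu_k(g)=a$ and $\pi(g)=a+\pi(r)$. Since $|\pi(\psi_{q,m})|\le B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cert}
|\hat\mu_k(g)-\pi(g)|\le B\sqrt{\dim\cP_{k+d}}\;\|r\|_\theta.
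\end{equation}
Now $\dim\cP_{k+d}\le Ck^n$, and $\|r\|_\theta\le\|r_k\|_\theta$ because $g-r_k\in U$. Use (\ref{resid}) with $\eta=\theta/4$, for which $\|e^{\eta|x|}\|_\theta<\infty$.
\end{IEEEproof}

\begin{remark}
For a fixed system, accuracy $\epsilon$ needs only $O(\log^{n(d+1)}(1/\epsilon))$ unknowns. The norm $\|r\|_\theta$ is a least-squares residual, so (\ref{cert}) is a computable error bound once $B$ is bounded. Part (b) also shows that $\pi$ is the only probability law with an exponential moment that solves all the equations, because such laws are determined by their moments.
\end{remark}

\section{Limits of the Moment Equations}\label{s:limits}
We first show that the exponent in Theorem \ref{th:main}(b) cannot be improved. In both systems of this section, $x_0$ is an age that always runs, and two auxiliary ages are paused in some modes.

\begin{theorem}\label{th:sharp}
For every $d\ge1$ there is an SHS with three modes, three ages and rates of degree at most $d$ that satisfies Assumption \ref{as} and has the following property. For every $k\ge1$ there are $\nu_+,\nu_-\in\mathcal S_k$ with $\nu_\pm\le2\pi$ and
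\[
\nu_\pm(x_0)=\pi(x_0)\pm\epsilon_k,\qquad\epsilon_k\ge\exp(-Ck^{1/(d+1)}).
\]
\end{theorem}

Next, Assumption \ref{as} cannot be replaced by ergodicity and Lagrange stability, the two properties studied in \cite{mae}.

\begin{theorem}\label{th:fail}
There is an SHS with five modes, three ages and affine rates such that:
\begin{enumerate}
\item[(a)] from every initial state it converges in total variation to a law $\pi$, and $\sup_t\E|x(t)|^m<\infty$ for all $m$;
\item[(b)] some probability law $\nu\le2\pi$ belongs to every $\mathcal S_k$ and has $\nu(x_0)\ne\pi(x_0)$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{a:lower}. The method is to perturb the equations' true solution by a functional supported outside the orthant. The next lemma then moves that functional onto the orthant without changing its low-order moments.

\begin{lemma}\label{le:move}
Let $F$ be a real linear functional on polynomials in $r$ variables, let $\vartheta>0$, and put $M_N=\max_{|m|\le N}|F(\ell_m(\vartheta\,\cdot))|$. There is a function $\tau$ on $[0,\infty)^r$ with $\int Q\tau\,du=F(Q)$ whenever $\deg Q\le N$, and
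\[
|\tau(u)|\le\big(\vartheta(N+1)\big)^rM_N\,e^{-\vartheta\sum_iu_i/2}.
\]
\end{lemma}
\begin{IEEEproof}
Take $\tau(u)=\vartheta^re^{-\vartheta\sum_iu_i}\sum_{|m|\le N}F(\ell_m(\vartheta\,\cdot))\,\ell_m(\vartheta u)$. Use orthonormality and (\ref{L1}).
\end{IEEEproof}

\begin{remark}\label{re:scope}
These lower bounds apply to every method whose bounds on the average age are valid for all laws in $\mathcal S_k$. This includes the semidefinite programs of \cite{gls} built on the equations of order $k$. Since $\nu_\pm\le2\pi$, knowing the support of $\pi$ does not help. We claim no lower bound for algorithms of other kinds, or for the error of an individual point estimate.
\end{remark}

\section{Age-Aware CSMA}\label{s:csma}
\subsection{Environment and Main Result}
We consider the protocol of \cite{mae}, omitting the packet ages that are identically zero. From now on $n$ is the number of links, so there are at most $n+1$ ages.

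In the idle mode $0$, the ages are the monitor ages $x_1,\ldots,x_n$. In mode $i\ge1$, link $i$ transmits and there is also a packet age $y$. All ages run. Link $i$ captures the idle channel at rate $a_ix_i$, which sets $y=0$. It delivers at rate $H_i$, which sets $x_i=y$ and returns the system to mode $0$. The norm $|x|$ includes $y$ when it is present. Put
\[
A=\sum_ia_i,\qquad a_*=\min_ia_i,\qquad\varepsilon=\frac{a_*}{4nA},\qquad\alpha=\frac\varepsilon4\min_iH_i.
\]

\begin{theorem}\label{th:csma}
Let $n\ge1$ and $a_i,H_i>0$. Let $g=\sum_jw_jx_j$, with weights $w_j\ge0$ that are not all zero, and let $0<\theta\le\alpha/(n+1)$. For all large $k$,
\[
|\hat\mu_k(g)-\pi(g)|\le e^{-ck^{2/3}}
\qquad\text{and}\qquad
e^{-Ck^{2/3}}\le\sup_{\nu\in\mathcal S_k}\nu(g)-\inf_{\nu\in\mathcal S_k}\nu(g)\le e^{-ck^{2/3}}.
\]
\end{theorem}

No tail condition is imposed on $\nu$ here. The proof, in Appendix \ref{a:csma}, relies on the next two results.

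\subsection{Stability}
Let $\exp_k(u)=\sum_{j\le k}u^j/j!$, and let $\exp_\infty=\exp$.

\begin{lemma}\label{le:lyap}
The CSMA system satisfies Assumption \ref{as}. Moreover, $\nu(\exp_k(\alpha|x|))\le C$ for all $k\ge1$ and all $\nu\in\mathcal S_k$. In particular, $\pi(e^{\alpha|x|})<\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{a:lyap}.
\end{IEEEproof}

\subsection{A Gaussian Solution}
For a signed measure $f$ on $\R^n$ with finite absolute moments, define
\begin{equation}\label{lift}
\tilde f(p)=\int\Big[p(0,x)+\sum_ia_ix_i\int_0^\infty e^{-H_iu}p(i,x+u\mathbf 1,u)\,du\Big]f(dx).
\end{equation}
Here $f$ plays the role of the idle part of a law, and the sum accounts for the transmissions that it starts.

Let $\pi_0$ be the restriction of $\pi$ to mode $0$. Then $\pi=\tilde\pi_0$. To see this, run the stationary process up to time $t$ and decompose the event $\{q(t)=i\}$ by the time $t-u$ of the last capture. The initial transmission contributes at most $e^{-H_it}$, and we let $t\to\infty$.

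\begin{proposition}\label{pr:gauss}
Let $G$ be the law of independent centered Gaussian variables with variances $1/a_i$. Then $\tilde G$ solves (\ref{eqs}) for every $k$, and
\[
\tilde G(x_j)=\frac1{H_j},\qquad\text{whereas}\qquad\pi(x_j)\ge\frac3{2H_j}.
\]
\end{proposition}
\begin{IEEEproof}
Insert $Lp$ in (\ref{lift}) and integrate by parts in $u$. The terms $a_ix_ip(i,x,0)$ cancel, leaving
\[
\tilde G(Lp)=\sum_i\int\big[(\partial_i-a_ix_i)p(0,x)+a_ix_iF_i(x)\big]G(dx).
\]
Here $F_i(x)=\int_0^\infty H_ie^{-H_iu}p(0,x^{(i)}+u\mathbf 1)\,du$, and $x^{(i)}$ is $x$ with its $i$-th coordinate set to zero. The first term vanishes by Gaussian integration by parts. The second vanishes because $F_i$ does not depend on $x_i$. Also, (\ref{lift}) directly gives $\tilde G(1)=1$ and $\tilde G(x_j)=1/H_j$.

Now let $v=(x_j-y)\mathbf 1_{\{q=j\}}$. We have
\[
Lx_j=1-H_jv,\qquad L(vy)=v-H_jvy,\qquad Lx_j^2=2x_j-H_j(v^2+2vy).
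\]
Integrating against $\pi$ gives $\pi(v)=1/H_j$ and $\pi(vy)=1/H_j^2$. It follows that $\pi(x_j)=1/H_j+H_j\pi(v^2)/2$. Finally, $\pi(v^2)\ge\pi(v)^2$.
\end{IEEEproof}

So even the infinite linear system of \cite{mae} does not identify the average age of CSMA: affine combinations of $\pi$ and $\tilde G$ give it every real value. Positivity excludes them, but at order $k$ it cannot exclude an admixture of $\tilde G$ of size $e^{-Ck^{2/3}}$.

\begin{remark}[Parameter optimization]
All constants in the upper bounds are uniform when $(a,H)$ ranges over a compact subset of $(0,\infty)^{2n}$ and $\theta$ is admissible throughout it. Back-off parameters that minimize $\hat\mu_k(g)$ over such a set therefore achieve its minimum true average age to within $2e^{-ck^{2/3}}$, for large $k$.
\end{remark}

\section{Conclusion}\label{s:concl}
The average age of an exponentially ergodic polynomial age-dependent SHS can be computed from its moment equations by linear algebra, with a stretched exponential error. Among laws with a bounded exponential moment, the worst-case exponent is exactly $1/(d+1)$. For age-aware CSMA it is exactly $2/3$, with no tail condition. Ergodicity and Lagrange stability alone do not ensure that the equations determine the average age. Our results concern a fixed system and exact arithmetic. The number of unknowns grows like $k^n$ for $n$ ages, and we have not addressed large networks or numerical conditioning.

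\appendices
\section{Proof of Theorem \ref{th:horizon}}\label{a:horizon}
We first convert bounds on derivatives into polynomial approximations.

\begin{lemma}\label{le:approx}
Let $\gamma\ge1$. Let $h_1,h_2,\ldots$ be smooth functions which, along with their derivatives, each grow at most polynomially. Suppose that for every $\theta>0$,
\begin{equation}\label{deriv}
\|x_i^{T/2}\partial_i^Th_T\|_\theta\le(CT^\gamma)^{T/2}\qquad\text{for all $T$ and all ages $x_i$}.
\end{equation}
Then for every $\eta>0$ there are polynomials $p_T$ of degree at most $CT^\gamma$ with $|L(h_T-p_T)|\le Ce^{\eta|x|-T}$.
\end{lemma}
\begin{IEEEproof}
For $T<2n+4$ take $p_T=0$. Otherwise let $\theta=\eta/n$, and let $h_{q,m}$ be the coefficients of $h_T$ in the basis $\psi_{q,m}$.

If $|m|\ge2nT$, then some $m_i$ is at least $|m|/n\ge2T$, so $m_i!/(m_i-T)!\ge(|m|/(2n))^T$. Apply (\ref{L4}) in the variable $\theta x_i$ and the Cauchy--Schwarz inequality in the other variables. With (\ref{deriv}), this gives
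\[
|h_{q,m}|\le(C_1T^\gamma/|m|)^{T/2}
\]
for a constant $C_1\ge2n$. Let $N=\lceil e^4C_1T^\gamma\rceil$, and let $p_T$ be the part of the expansion with $|m|\le N$. Since $T/2\ge n+2$,
\[
\sum_q\sum_{|m|>N}|m|\,|h_{q,m}|\le Ce^{-2T}\sum_{r>N}r^n(N/r)^{n+2}\le CN^{n+1}e^{-2T}\le Ce^{-T}.
\]
By (\ref{L1}), the expansion and its first derivatives converge locally uniformly. Its sum is $h_T$, by completeness and continuity. Therefore
\[
|h_T-p_T|+|\nabla(h_T-p_T)|\le Ce^{\eta|x|/2-T}.
\]
A reset raises $|x|$ by at most $c_0$, and the rates are at most $Ce^{\eta|x|/2}$. The claim follows.
\end{IEEEproof}

Now put $h_T=\int_0^TP_tg\,dt$. By Lemma \ref{le:growth} it is entire in each mode. Dynkin's formula and the semigroup property give
\[
Lh_T=\lim_{s\downarrow0}\frac{P_sh_T-h_T}{s}=P_Tg-g.
\]
For fixed $T$, Lemma \ref{le:growth} and Cauchy's estimates on polydiscs of radius $(1+|x|)^{-d}$ show that each derivative of $h_T$ grows at most polynomially. It remains to prove (\ref{deriv}) with $\gamma=d+1$.

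Let $x$ lie in the orthant, with $x_i>0$. For $w\in\mathbb C$ we have the identity $2x_i\delta(w)=|w-x_i|^2-(|w|-x_i)^2$. Hence, for every $\rho>0$,
\begin{equation}\label{disc}
|w-x_i|\le\rho\sqrt{x_i}\quad\Longrightarrow\quad\delta(w)\le\rho^2/2.
\end{equation}
Put $S=|x|+T$ and $\rho=S^{-(d-1)/2}$. Let the $i$-th age range over this disc while the others stay fixed. Lemma \ref{le:growth} gives $|h_T|\le C^TS^D$ there. By Cauchy's estimate,
\[
x_i^{T/2}|\partial_i^Th_T(q,x)|\le T!\,\rho^{-T}C^TS^D\le(CT)^TS^{(d-1)T/2+D}.
\]
With $r=(d-1)T/2+D=O(T)$, the moments of the exponential distribution give $\|S^r\|_\theta\le C(CT)^r$. Since $T^D\le C^T$, we obtain $\|x_i^{T/2}\partial_i^Th_T\|_\theta\le(CT^{d+1})^{T/2}$. Lemma \ref{le:approx} completes the proof.

\section{Proofs of Theorems \ref{th:sharp} and \ref{th:fail}}\label{a:lower}
\subsection{Theorem \ref{th:sharp}}
\emph{The system.} The modes are $1,2,3$ and the ages are $x_0,x_1,x_2$. The age $x_1$ runs only in mode $1$, and $x_2$ runs only in mode $2$. The transitions $1\to2$ and $2\to3$ have rate $1$ and reset nothing. The transition $3\to1$ resets all ages to zero and has rate
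\[
\lambda=1+x_1\quad(d=1),\qquad\lambda=1+x_1^{d-2}(x_1-x_2)^2\quad(d\ge2).
\]

All rates are at least $1$. So from any state, a full reset occurs by time $1$ with probability at least $c$. Require the next two holding times to be at most $1/2$, which makes $1\le\lambda\le2$. Require also that the next reset occurs at a time $u\in[2,3]$, with no further transition before time $3$. These paths have density at least $c$ in $u$, and they end at $(1;3-u,3-u,0)$. Thus $P_3$ satisfies Doeblin's condition, and Assumption \ref{as} holds with $\beta=0$.

\emph{Perturbations of $\pi$.} For a function $w$ with $|w|\le w_0:=e^{-x_1-x_2}$, define a signed measure on mode $3$ by
\[
\sigma_w(f)=\iint w(x_1,x_2)\int_0^\infty e^{-\lambda u}f(3;x_1+x_2+u,x_1,x_2)\,du\,dx_1dx_2.
\]
By the renewal-reward formula, the restriction of $\pi$ to mode $3$ is $\varrho\sigma_{w_0}$, where $1/\varrho$ is the mean cycle length. Integration in $u$ gives
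\begin{equation}\label{three}
\begin{gathered}
\sigma_w(Lp)=\iint w\,\big[p(1;0,0,0)-p(3;x_1+x_2,x_1,x_2)\big],\\
\sigma_w(1)=\iint\frac w\lambda,\qquad\sigma_w(x_0)=\iint w\Big[\frac{x_1+x_2}\lambda+\frac1{\lambda^2}\Big].
\end{gathered}
\end{equation}
Let $z^*\in\mathbb C^2$ be a zero of $\lambda$. Apply Lemma \ref{le:move} with $F(Q)=\re Q(z^*)$, $\vartheta=4$ and $N=k+2d$. Put $w=\epsilon\lambda^2\tau$ with $\epsilon=c/(N^2M_N)$, where $c$ is small enough that $|w|\le w_0$.

The functional $F$ annihilates every multiple of $\lambda$, and $F(1)=1$. So (\ref{three}) yields
\[
\sigma_w(Lp)=0\quad(p\in\cP_k),\qquad\sigma_w(1)=0,\qquad\sigma_w(x_0)=\epsilon.
\]
Hence $\nu_\pm=\pi\pm\varrho\sigma_w$ lie in $\mathcal S_k$, are at most $2\pi$, and satisfy $\nu_\pm(x_0)=\pi(x_0)\pm\varrho\epsilon$.

\emph{Choice of the zero.} It remains to ensure that $M_N\le\exp(CN^{1/(d+1)})$. For $d=1$, take $z^*=(-1,0)$ and use (\ref{L2}). For $d\ge2$, take
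\[
z^*=(b,\ b+\ii b^{1-d/2}),\qquad b=N^{1/(d+1)}.
\]
Both numbers $z=4z_j^*$ have $\re z=4b$ and $|\im\sqrt z|\le s:=b^{(1-d)/2}\le1$. Let $m\le N$, and let $Y$ be a Gamma variable of shape $m+1$ and rate $1$. By (\ref{L3}) and the inequality $2\sqrt Y\le\sqrt{N+1}+Y/\sqrt{N+1}$,
\[
|\ell_m(z)|\le e^{4b}\,\E e^{2s\sqrt Y}\le e^{4b+s\sqrt{N+1}}\Big(1-\frac s{\sqrt{N+1}}\Big)^{-(m+1)}\le e^{4b+3s\sqrt{N+1}}.
\]
The last step uses $s/\sqrt{N+1}\le1/2$. Since $s\sqrt N=b$, we get $M_N\le e^{Cb}$, as required.

\subsection{Theorem \ref{th:fail}}
The modes are $1,\ldots,5$. Again $x_1$ runs only in mode $1$, and $x_2$ only in mode $2$. The transitions $1\to2\to3\to4\to5$ have rate $1$, and the last of them resets $x_0$ and $x_1$ to zero. The transitions $3\to2$ and $4\to2$ have rate $x_1$. The transition $5\to1$ has rate $\lambda=1+x_2$ and resets all ages to zero. There are no other resets.

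Given that $x_1=u$ on leaving mode $1$, the number of visits to mode $2$ in a cycle is geometric with mean $(1+u)^2$. Every holding time is exponential with rate at least $1$. So the cycle length has a density and finite moments of all orders. The time of the first full reset also has finite moments, from any initial state. A regenerative process with an almost surely finite delay and an absolutely continuous cycle length of finite mean converges in total variation \cite[Ch.~VI]{asmussen}.

After the first full reset, $|x(t)|$ is at most the time since the latest one. Because the renewal measure of unit intervals is bounded, the $m$-th moment of that time is at most $C\sum_{j\ge0}(j+1)^m\Pr(\text{cycle length}>j)<\infty$. Before the first full reset, $|x(t)|$ is at most $|x(0)|$ plus the time of that reset. This proves (a). It also shows that $\pi$ has all moments, so $\pi\in\mathcal S_k$ for every $k$.

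On entering mode $5$, the age $x_2$ is a geometric sum of unit exponential variables. Its density is
\[
w_0(x)=\int_0^\infty e^{-u}(1+u)^{-2}e^{-x/(1+u)^2}du\ge ce^{-3x^{1/3}},
\]
where the bound comes from $u\in[x^{1/3},x^{1/3}+1]$.

The function $\Phi(z)=\exp(-(-z)^{2/5})$ is analytic off $[0,\infty)$, and $|\Phi(z)|\le\exp(-0.3|z|^{2/5})$. Apply Cauchy's formula to $Q\Phi$ at $z=-1$, on a keyhole contour around the cut. It shows that a real constant multiple $\tau$ of $\im\Phi(x+\ii0)/(1+x)$ satisfies
\[
\int_0^\infty Q\tau\,dx=Q(-1)\qquad\text{for every polynomial }Q.
\]
As $2/5>1/3$, the function $w=\epsilon\lambda^2\tau$ has $|w|\le w_0$ for some $\epsilon>0$. Define
\[
\sigma_w(f)=\int_0^\infty w(x)\int_0^\infty e^{-(1+x)u}f(5;u,0,x)\,du\,dx.
\]
The restriction of $\pi$ to mode $5$ is $\varrho\sigma_{w_0}$, with $1/\varrho$ the mean cycle length. As in (\ref{three}),
\[
\sigma_w(Lp)=\int w\,[p(1;0,0,0)-p(5;0,0,x)]=0,\qquad\sigma_w(1)=\int\frac w\lambda=0,\qquad\sigma_w(x_0)=\int\frac w{\lambda^2}=\epsilon,
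\]
now for polynomials $p$ of every degree. The law $\nu=\pi+\varrho\sigma_w$ proves (b).

\section{Proof of Lemma \ref{le:lyap}}\label{a:lyap}
Let $1\le k\le\infty$ and $f(u)=\exp_k(\alpha u)$. Then $f$ is increasing, $f'\le\alpha f$, and $1+\alpha u\le f(u)\le e^{\alpha u}$. Define
\[
V(0,x)=\sum_jf(x_j),\qquad V(i,x,y)=(1+\varepsilon)\Big[f(y)+\sum_{j\ne i}f(x_j)\Big]+\frac12f(x_i).
\]
In mode $i$, a delivery reduces $V$ to at most $V/(1+\varepsilon)$. Hence
\[
LV\le\Big(\alpha-\frac{H_i\varepsilon}{1+\varepsilon}\Big)V\le-\alpha V.
\]
In mode $0$, a capture by link $i$ changes $V$ by at most $\varepsilon nf(|x|)+2-f(x_i)/2$. Keep the negative term only for a link of largest age, and use $\varepsilon nA=a_*/4$. This gives
\[
LV+\alpha V\le2\alpha nf(|x|)+|x|\Big(2A-\frac{a_*}4f(|x|)\Big).
\]
The right side is negative beyond a radius that does not depend on $k$. Within that radius it is bounded uniformly in $k$. Therefore
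\begin{equation}\label{drift}
LV\le-\alpha V+C_0
\end{equation}
in every mode, with $C_0$ independent of $k$. For finite $k$ we have $V\in\cP_k$ and $V\ge f(|x|)/2$. Integrating (\ref{drift}) against $\nu\in\mathcal S_k$ gives $\nu(\exp_k(\alpha|x|))\le2C_0/\alpha$.

For ergodicity we use Harris' theorem \cite{hm}. Suppose that a Markov kernel $P$ satisfies $PV\le\chi V+K$ with $V\ge0$ and $\chi<1$. Suppose also that on each sublevel set of $V$, the measures $P(z,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\pi$, and $\|P^j(z,\cdot)-\pi\|_{\rm TV}\le C(1+V(z))e^{-cj}$.

Take $k=\infty$ and $P=P_{t_0}$ with $t_0=2n+2$. The first hypothesis follows from (\ref{drift}). For the second, consider the following paths. Any initial transmission ends before time $1$. Then, for $i=1,\ldots,n$, link $i$ captures at a time $t_i\in[2i,2i+1]$ and delivers in $[2i+1,2i+2]$. Nothing else happens before $t_0$.

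Each link has age at least $1$ when it captures. All rates are bounded if the initial state lies in a bounded set. So the density of these paths is bounded below on each sublevel set of $V$. The final state is idle with $x_i=t_0-t_i$, which gives the common measure.

By uniqueness, $\pi P_s=\pi$ for all $s$. The distance to $\pi$ does not increase with time and $V\le Ce^{\alpha|x|}$, so Assumption \ref{as} holds. Finally, $\pi\in\mathcal S_k$ for all $k$ by Lemma \ref{le:erg}, and monotone convergence gives $\pi(e^{\alpha|x|})\le2C_0/\alpha$.

\section{Proof of Theorem \ref{th:csma}}\label{a:csma}
\subsection{Error of the Closure}
We first improve Lemma \ref{le:growth}. With $R=1+|z|+t$, we claim that
\begin{equation}\label{better}
|P_tg(q,z)|\le CR^{2n+1}\exp\big(C\delta(z)^2\big).
\end{equation}
Consider a path in (\ref{series}). At idle times $u$ up to the first capture by link $i$, the age of that link is $\zeta_i+u$. Here $\zeta_i$ is the initial packet age if $q=i$, and $\zeta_i=z_i$ otherwise. At all later idle times its age is real and nonnegative.

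Up to that first capture, replace the back-off rate of link $i$ by
\[
a_i\big[(\re\zeta_i+u)_++1/R\big],
\]
and leave all other rates unchanged. These bounded nonnegative intensities define a probability density on paths. We compare the modulus of the weight in (\ref{series}) with this density.

For each link, at most one jump factor differs, and its ratio is at most $R|\zeta_i+u|\le R^2$. The ratio of the survival factors of link $i$ is at most
\[
\exp\Big(a_i\int_0^t\big[(\re\zeta_i+u)_-+1/R\big]du\Big)\le\exp\Big(\frac{a_i}2(\re\zeta_i)_-^2+a_i\Big).
\]
Since $(\re\zeta_i)_-\le\delta(z)$ and $|g|\le CR$ along the path, (\ref{better}) follows.

Repeat the last step of Appendix \ref{a:horizon} with $\rho=T^{1/4}$ in (\ref{disc}). On the disc, $\delta(z)^2\le T$ and $R\le CS$, where $S=|x|+T$. Thus, for every age including $y$,
\[
x_i^{T/2}|\partial_i^Th_T|\le T!\,T^{-T/4}C^TS^{2n+1}.
\]
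So (\ref{deriv}) holds with $\gamma=3/2$. By Lemmas \ref{le:erg}, \ref{le:lyap} and \ref{le:approx}, the bound (\ref{resid}) holds with $k^{2/3}$ in place of $k^{1/(d+1)}$. Taking $\eta=\theta/4$, we obtain
\begin{equation}\label{resid2}
r_k=g-\pi(g)+Lp_k,\qquad p_k\in\cP_k,\qquad\|r_k\|_\theta\le Ce^{-ck^{2/3}}.
\end{equation}
Since $(n+1)\theta\le\alpha$, Lemma \ref{le:lyap} gives $B<\infty$. Now (\ref{cert}) proves the first assertion.

\subsection{Upper Bound over $\mathcal S_k$}
Let $K=\lfloor k/8\rfloor$ and $t=\alpha|x|$. Note that $t$ is at least $\theta$ times the sum of the ages. We claim that
\[
|\psi_{q,m}|\le2\exp_k(t)\qquad(|m|\le K).
\]
If $t\le k/2$, Markov's inequality for a Poisson variable of mean $t$ gives $e^t\le2\exp_k(t)$, and the claim follows from (\ref{L1}).

If $t>k/2\ge4K$, the explicit formula for $\ell_m$ and the multinomial theorem give $|\psi_{q,m}|\le2^K\exp_K(t)$. For $j\le K$,
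\[
\frac{t^{j+K}}{(j+K)!}\ge\Big(\frac t{2K}\Big)^K\frac{t^j}{j!}\ge2^K\frac{t^j}{j!}.
\]
So $2^K\exp_K(t)\le\exp_{2K}(t)\le\exp_k(t)$, and the claim holds again.

By Lemma \ref{le:lyap}, it follows that $|\nu(\psi_{q,m})|\le C$ for all $\nu\in\mathcal S_k$ and $|m|\le K$. As $r_{K-1}\in\cP_K$, the Cauchy--Schwarz inequality and (\ref{resid2}) give, for large $k$,
\[
|\nu(g)-\pi(g)|=|\nu(r_{K-1})|\le C\sqrt{\dim\cP_K}\,\|r_{K-1}\|_\theta\le e^{-ck^{2/3}}.
\]

\subsection{Lower Bound over $\mathcal S_k$}
In mode $0$, use the affine coordinates $u_i=x_i-x_{i+1}-1$, where $x_{n+1}=0$. We first show that, as measures on $u\in[0,\infty)^n$,
\begin{equation}\label{dens}
\pi_0\ge c\,e^{-C_1\sum_iu_i}\,du
\end{equation}
for some $C_1>0$. Stationarity gives $\pi=\int_0^\infty e^{-t}\pi P_t\,dt$. Since $\pi=\tilde\pi_0$, some bounded set of idle states has positive mass. From a state in that set, consider the following paths. The channel stays idle for a time $v_0\in[1,2]$. Then, for $i=1,\ldots,n$, link $i$ transmits for a time $s_i$ and the channel stays idle for a time $v_i$. The path is observed at $t=v_0+\sum_i(s_i+v_i)$.

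The final ages are $x_i=\sum_{j\ge i}(s_j+v_j)$, so $u_i=s_i+v_i-1$. The change of variables from the $2n$ jump times and $t$ to $(v_0,\ldots,v_n,u)$ has unit Jacobian. Given $u\ge0$, put $R=1+\sum_iu_i$ and restrict $v_1,\ldots,v_n$ to $(0,1/R)$, which makes every $s_i$ positive.

The ages are bounded during the first idle period and are at most $CR$ afterwards. So the idle survival factors are at least $c$. Each link has age at least $1$ at its capture, so the capture rates are at least $a_*$. The transmissions and the factor $e^{-t}$ contribute at least $ce^{-CR}$. Integrating over the $v_i$ gives a density of at least $cR^{-n}e^{-CR}$, which proves (\ref{dens}).

Now apply Lemma \ref{le:move} in the variables $u$, with $F(Q)=\int Q(u(x))\,G(dx)$, $\vartheta=2C_1$ and $N=k+2$. For every $\xi>0$, Young's inequality gives
\[
2\sqrt{N\vartheta|u_i|}\le\xi u_i^2+C_\xi N^{2/3}.
\]
The vector $u$ is Gaussian under $G$, so $\exp(\xi\sum_iu_i^2)$ is integrable for small $\xi$. By (\ref{L2}), $M_N\le e^{CN^{2/3}}$.

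We obtain a signed measure $f=\tau\,du$, supported on nonnegative ages, that has the same moments as $G$ up to order $k+2$. By (\ref{dens}), there is $\epsilon$ with
\[
e^{-Ck^{2/3}}\le\epsilon\le\tfrac12,\qquad\epsilon|f|\le\tfrac12\pi_0.
\]
For $p\in\cP_{k+1}$, the bracket in (\ref{lift}) is a polynomial of degree at most $k+2$. Hence $\tilde f=\tilde G$ on $\cP_{k+1}$. The kernel in (\ref{lift}) is nonnegative on nonnegative ages, so $\tilde f$ is a signed measure on the state space with $\epsilon|\tilde f|\le\tilde\pi_0/2=\pi/2$. Consequently
\[
\nu_\pm=\pi\pm\epsilon(\pi-\tilde f)
\]
satisfy $0\le\nu_\pm\le2\pi$. By Proposition \ref{pr:gauss} they belong to $\mathcal S_k$, and
\[
\nu_+(g)-\nu_-(g)=2\epsilon\big(\pi(g)-\tilde G(g)\big)\ge\epsilon\sum_j\frac{w_j}{H_j}\ge e^{-Ck^{2/3}}.
\]
This completes the proof of Theorem \ref{th:csma}.
\end{document}
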